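# The Price of Locality in Training Topic Models with Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Chen and Zhu train topic models online with a spiking network whose synapses learn from local spikes. We bound the data that any rule of this kind needs when tokens arrive independently. Each synapse may have unlimited memory and computing power, and may observe the whole topic layer.

First, take $K$ topics, $K$ topic neurons, one spike per token, $V\ge K^3$ words and $D\ge VK$ documents. There are corpora on which every local rule needs $\Omega(K/\log K)$ tokens per document to classify half of the documents, even if it is told the topics. A local rule that is told the topics attains this bound. An unconstrained learner needs $O(\log K)$ tokens per document without being told them.

Second, take a planted two-topic corpus with $n$ words, $n$ documents and fixed contrast $\varepsilon$. Local rules with $n^{o(1)}$ possible spike outputs per token have the sharp threshold $n\ln n/\varepsilon^2$ tokens. An unconstrained learner needs $O(n/\varepsilon^2)$.

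## 1 Introduction

Topic models such as pLSI and LDA are usually trained on a general purpose computer (GPC), which sees each token as a pair: a word and a document. Neuromorphic hardware saves energy by giving up this view. Xiao, Chen and Zhu (2018), building on Nessler et al. (2013), connect a word layer and a document layer to a topic layer. A word synapse learns from its own word and the topic spikes, and a document synapse learns from its own document and the topic spikes. No synapse sees the pair.

Their analysis is asymptotic. They report that the event-driven algorithm is slow, and they speed it up by delaying its updates. This leaves open whether some better local rule could be as data-efficient as a GPC.

In this paper, we show that for independently sampled tokens no such rule exists. With many topics and a large vocabulary, locality can cost a factor $K/\log^2K$ (Theorem 3.2). With two topics it still costs a factor $\log n$, and we find the exact constant (Theorem 3.3).

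The difficulty is that synapses remember. A word can use later spikes to report on earlier tokens, and every synapse hears the report. We show that a small random sample of an input layer predicts what the rest of that layer will say (Lemma 3.1). Both lower bounds follow from this fact.

Our first corpus is a topic-model version of the hide-and-seek problem of Shamir (2014). His bound applies when each message depends only on fresh samples and earlier messages. The blackboard bounds of Han, Özgür and Weissman (2018) and Acharya et al. (2020) give each sample its own bit budget. Neither condition holds here, and a bound on total communication cannot give our result (Remark 1).

For the second corpus, a logarithmic loss is known for particular algorithms in related models: online SGD (Ben Arous, Gheissari and Jagannath 2021) and Oja's rule (Dey 2026). Becchetti et al. (2018) give pairwise protocols for community detection. The closest lower bound we know for a class of algorithms is by Wu et al. (2021). It treats local streaming algorithms at bounded average degree, and admits global summaries under a Lipschitz assumption. Ours makes no regularity assumption and holds up to the sharp logarithmic degree.

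Revealing a random subset is an idea from the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). The contraction of information by $\varepsilon^2$ is classical; see Evans et al. (2000).

## 2 Preliminary of Topic Models and Local Rules

Logarithms are natural unless a base is shown. A topic model has word distributions $\phi_k$ and mixing proportions $\theta_d$, with $p(w|d)=\sum_k\theta_{dk}\phi_{kw}$. Tokens $(w_t,d_t)$, $t=1,\dots,T$, are independent draws from $\pi(w,d)=p(w|d)/D$.

### 2.1 Local rules

In the network of Xiao et al., a token activates one word neuron and one document neuron. Topic neuron $z$ then fires with probability proportional to $\exp(M^\alpha_{zw}+M^\beta_{zd})$.

Let $z_t\in[L]$ denote everything that the topic layer emits on token $t$, where $L\ge2$. One spike from $K$ neurons gives $L=K$, and $r$ spikes give $L=K^r$. The *record* of an input neuron is its index together with the set of past times at which it was active.

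**Definition 2.1.** A rule is *local* if, given the corpus, the past and $(w_t,d_t)=(w,d)$, the law $q_t(\cdot|w,d)$ of $z_t$ is a function of $t$, the outputs $z_1,\dots,z_{t-1}$, and the records of $w$ and $d$. It is *word-local* if this law may also depend on all of $d_1,\dots,d_t$. A rule may use a shared random seed independent of the data.

The algorithms ed-SpikeLDA and ed-SpikePLSI are local. So is du-SpikeLDA when its tokens are drawn independently. The definition also covers per-synapse adaptive step sizes, and biases or modulators computed from the topic spikes. A word-local rule may keep its entire document side on a GPC.

### 2.2 Two corpora

**The half-vocabulary corpus.** Fix $A\in\{\pm1\}^{V\times K}$ with zero column sums, and put $\phi_{kw}=(1+A_{wk})/V$. Each document has one topic $\tau_d$, drawn independently and uniformly from $[K]$. The *accuracy* of $\hat\tau\in[K]^D$ is
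$$\mathrm{acc}=\max_{g:[K]\to[K]}\frac1D\,\#\{d:g(\hat\tau_d)=\tau_d\}.$$

**The two-topic corpus.** Let $V=D=n$ be even, and fix $\varepsilon\in(0,1]$. Draw $\sigma,\tau$ independently and uniformly from the vectors in $\{\pm1\}^n$ with sum zero. The topics are $\phi_{\pm,w}=(1\pm\varepsilon\sigma_w)/n$, and document $d$ has topic $\tau_d$. Thus
$$\pi(w,d)=(1+\varepsilon\sigma_w\tau_d)/n^2.$$
The *perplexity* of $\hat p$ is $\exp(-\mathbb E_\pi\ln\hat p(w|d))$. Uniform guessing has perplexity $n$. The true model has perplexity $ne^{-\psi(\varepsilon)}$, where
$$\psi(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

## 3 The Lower Bounds and Matching Rules

### 3.1 A sample predicts the layer

Split $N$ input neurons into pairs. A *weighting* is a vector $W\in[0,2]^N$ whose entries sum to 2 on each pair. Neuron $i$ is chosen with probability $W_i/N$ and emits $z\sim q(\cdot|i)$ on $[L]$. Let $p_W$ be the law of $z$.

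Let $S$ contain each pair independently with probability $x\in(0,1/2]$. An observer sees $(z,i)$ if $i\in S$, and $(z,\bot)$ otherwise. Call this law $P_W$. For a second weighting $U$, define
$$R_{W,U}(z,i)=P_W(z,i)\quad(i\in S),\qquad R_{W,U}(z,\bot)=\Big(1-\frac{|S|}N\Big)\frac{4+\sum_{i\in S}U_i\,q(z|i)}{4L+|S|}.$$
This is a probability distribution, and it uses $q(\cdot|i)$ only for $i\in S$.

**Lemma 3.1.** (Proof in Appendix A) For all $q,W,U$ that do not depend on $S$,
$$\mathbb E_S\,\mathrm{KL}(P_W\|R_{W,U})\le \mathrm{KL}(p_W\|p_U)+\frac{5L}{xN}.$$

The set $S$ exists only in the analysis, so the network cannot adapt to it. The same sample therefore works at every step, whatever the synapses have stored.

### 3.2 Many topics

**Theorem 3.2.** (Proof in Appendix B) There is an absolute constant $C$ such that, for all $K\ge C$ and even $V\ge K$, some matrix $A$ gives a half-vocabulary corpus with the following properties.

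(a) Let $K\le L\le V/4$. For every word-local rule, even one that knows $A$, and every $\hat\tau$ computed from $(d_t,z_t)_{t\le T}$,
$$\mathbb E\,\mathrm{acc}\le\frac5K+\frac{2K\ln K}{D}+C\,\frac TD\left(\frac{\ln L}K+\sqrt{\frac LV}\right).$$

(b) A GPC that does not know $A$ reaches expected accuracy $0.99$ from $C(VK+D\ln K)$ tokens, by exhaustive search. If it knows $A$, then $CD\ln K$ tokens and polynomial time suffice.

(c) A local rule that knows $A$, with $K$ topic neurons and one spike per token, reaches expected accuracy $0.99$ from $CDK/\ln K$ tokens.

Suppose $L=K$, $V\ge K^3$ and $D\ge VK$. Then accuracy $1/2$ costs a local rule $\Omega(K/\log K)$ tokens per document, against $O(\log K)$ for a GPC. Part (a) covers every classifier built from the learned document weights.

The proof replaces the unsampled words by the prediction of Lemma 3.1. The likelihood then factorizes over documents, and a potential function limits the progress made on each token.

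**Remark 1: Bandwidth.** The obstacle is not the number of bits in the spike train. If the word synapses shared one memory, they could spell out the words of $O(D\log K)$ tokens, using $\lceil\log_KV\rceil$ spikes for each. By (b), $O(\log V)$ tokens per document would then suffice.

### 3.3 Two topics

The *word history* at time $t$ is $(w_j,z_j)_{j\le t}$, and the *document history* is $(d_j,z_j)_{j\le t}$. A *readout* gives a distribution $\hat p(\cdot|d)$ as a function of the word history and the record of $d$. This includes the readout $\phi_{zw}\propto e^{M^\alpha_{zw}}$, $\theta_{dz}\propto e^{M^\beta_{zd}}$ of Xiao et al.

**Theorem 3.3.** (Proof in Appendix C) Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. On the two-topic corpus, each statement below holds with probability $1-o(1)$ as $n\to\infty$.

(a) Let $L\le n^{1-\delta}$ and $T\le(1-\delta)\,n\ln(n/L)/\varepsilon^2$. Any given local rule and readout have perplexity at least $(1-o(1))n$. Any given estimate of $\sigma$ from the word history, or of $\tau$ from the document history, is correct on a fraction $1/2+o(1)$ of the coordinates.

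(b) A GPC recovers 99% of the labels, up to a global sign, from $O(n/\varepsilon^2)$ tokens by exhaustive search.

(c) A local rule with $O(\ln^4n)$ topic neurons and one spike per token recovers all but $o(n)$ labels, up to a global sign, from $(1+\delta)\,n\ln n/\varepsilon^2$ tokens.

For (a), we track how much each layer knows about its own labels. One token adds about $\varepsilon^2/n$ times what the other layer knows. By Lemma 3.1, hearing all the other spikes adds a source term of only $O(L\ln^4 n)$ in total. This knowledge must grow to order $n$, which takes the stated time.

**Remark 2: Scope.** The lower bounds do not cover SpikeCGS or semi-SpikeLDA, which revisit stored tokens and their assignments. Analog spike times are covered only if they are quantized and counted in $L$. The two matching rules use the softmax network of Xiao et al., but their synapses observe the whole topic layer, as Definition 2.1 permits.

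## 4 Conclusions and Future Work

On independently sampled tokens, no choice of step size, delay or synaptic memory removes the cost of locality. Two questions remain. We do not know the tight form of Theorem 3.2 when $V$ is much smaller than $K^3$. We also do not know the best constant in Theorem 3.3 for exactly two neurons and one spike per token.

# Appendix

The lower bounds are uniform over rules, so in their proofs we condition on the random seed.

## A Proof of Lemma 3.1

We may assume that $\mathrm{KL}(p_W\|p_U)$ is finite, and omit every $z$ with $p_W(z)=0$. Only the outcomes $(z,\bot)$ contribute to the divergence. Put
$$y_z=P_W(z,\bot),\qquad X_z=\sum_{i\in S}U_iq(z|i),\qquad \nu=1-\frac{|S|}N,\qquad B=\frac{(1-x)(4L+|S|)}{xN}.$$
Then $\sum_zy_z=\nu$, $\mathbb Ey_z=(1-x)p_W(z)$ and $\mathbb EX_z=xNp_U(z)$. Hence
$$\frac{y_z}{R_{W,U}(z,\bot)}=\frac{y_z}{\mathbb Ey_z}\cdot\frac{p_W(z)}{p_U(z)}\cdot\frac B\nu\cdot\frac{\mathbb EX_z}{4+X_z}.$$
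We bound the contribution $\mathbb E\sum_zy_z\ln(\cdot)$ of each factor.

1. A pair $e$ contributes $c_e\le2/N$ to $p_W(z)$. Thus $\mathbb E[y_z\ln(y_z/\mathbb Ey_z)]\le\mathrm{Var}(y_z)/\mathbb Ey_z\le2x/N$. The total is at most $L/(xN)$.

2. The second factor contributes $(1-x)\mathrm{KL}(p_W\|p_U)$.

3. The third contributes $\mathbb E[\nu\ln(B/\nu)]\le\mathbb E(B-\nu)\le4L/(xN)$.

4. Fix $z$ and write $X=X_z=\sum_e u_e\mathbf 1\{e\subset S\}$, with $0\le u_e\le2$. Let $X^{-e}$ omit the term of $e$. Then
$$1\ge\Pr(X>0)=\sum_{e:u_e>0}xu_e\,\mathbb E\frac1{u_e+X^{-e}}\ge\mathbb EX\cdot\mathbb E\frac1{2+X}.\tag{1}$$
The contribution of this $z$ is $(1-x)\sum_ec_e\,\mathbb E\ln\frac{\mathbb EX}{4+X^{-e}}$. Since $4+X^{-e}\ge2+X$, it is at most zero by Jensen's inequality and (1).

Adding the four bounds proves the lemma. ∎

## B Proof of Theorem 3.2

### B.1 The topics

Choose $V/2$ rows $A_w$ independently and uniformly, and pair each with its negative.

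The sum $Y$ of any fixed set of at most $a$ rows is, after cancellation, a sum of at most $a$ independent sign vectors. Hence $\mathbb Ee^{|Y|^2/(4a)}\le2^{K/2}$. There are at most $(eV/a)^a$ such sets. By Markov's inequality, outside an event of probability $\sum_{a\ge1}e^{-K/2-a}\le e^{-K/2}$, all these sums satisfy $|Y|^2\le4a(K+2a\ln(eV/a))$ for all $a\in[V]$.

The indicators of these sets are the vertices of $\{q\in[0,1]^V:\sum q_w\le a\}$. Convexity therefore gives
$$\Big|\sum_wq_wA_w\Big|^2\le4a\big(K+2a\ln(eV/a)\big),\qquad a=\Big\lceil\sum_wq_w\Big\rceil,\tag{2}$$
for every nonzero $q\in[0,1]^V$.

By Hoeffding's inequality, outside an event of probability $K^2e^{-V/36}$, distinct columns have inner product at most $V/3$. Equivalently,
$$\text{any two topics share at most two thirds of their words.}\tag{3}$$
For large $K$, fix an $A$ that satisfies (2) and (3).

### B.2 Part (a)

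**A surrogate process.** Sample word pairs into $S$ with probability $x=\max(1/K,\sqrt{L/V})\le1/2$. Let $o_t=(z_t,w_t)$ if $w_t\in S$, and $o_t=(z_t,\bot)$ otherwise. The *view* is $(d_t,o_t)_{t\le T}$. For $w\in S$, the law $q_t(\cdot|w,d_t)$ is determined by $d_t$ and the earlier view.

Put $W^k_w=1+A_{wk}$. Let $P$ be the true joint law of $\tau$ and the view. Define $P'$ by drawing $\tau$ and the $d_t$ as before, and drawing $o_t$ from $R_{W^k,W^k}$ with $k=\tau_{d_t}$.

Given $\tau$, the full past and $d_t$, the true law of $o_t$ is $P_{W^k}$. These conditioning variables are independent of $S$. The chain rule, convexity of KL and Lemma 3.1 give
$$\mathbb E_S\,\mathrm{KL}(P\|P')\le5TL/(xV).\tag{4}$$

**One step.** Define $Q$ like $P'$, but always using $R_{\mathbf1,\mathbf1}$. At any step, let $\rho_k=R_{W^k,W^k}(o_t)/R_{\mathbf1,\mathbf1}(o_t)$. Under $Q$, given $d_t$ and the earlier view, $\mathbb E\rho_k=1$.

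Put $Z=4L+|S|$ and $X_z=\sum_{w\in S}q_t(z|w,d_t)$. Then
$$\sum_k\mathbb E(\rho_k-1)^2\le\frac{K|S|}V+\sum_z\frac{\big|\sum_{w\in S}q_t(z|w,d_t)A_w\big|^2}{(4+X_z)Z}.$$
Apply (2), together with
$$\lceil X_z\rceil\le4+X_z,\qquad \sum_z(4+X_z)=Z,\qquad a\ln\frac{eV}a\le a\ln(KL)+\frac V{KL}.$$
The right side is then at most
$$B_S:=\frac{K|S|}V+\frac{4KL}Z+8\ln(KL)+\frac{8V}{KZ}.$$
By (1), $\mathbb E_S[1/Z]\le1/(xV)$. Since $x\ge1/K$ and $L\ge K$,
$$\mathbb E_SB_S\le xK+\frac{4KL}{xV}+16\ln L+8.\tag{5}$$

**A potential.** Let $\Lambda_{dk}$ be the product of $\rho_k$ over the tokens of document $d$. Given $\tau$, the view under $P'$ has density $\prod_d\Lambda_{d\tau_d}$ with respect to $Q$. Define
$$f(y)=\frac{(y-1)^2}{y+1}=y-3+\frac4{1+y},\qquad F_d=\frac1K\Big(3+\sum_k\big(\Lambda_{dk}+f(\Lambda_{dk})\big)\Big).$$
Initially $F_d=1+3/K$. Always $F_d\ge1/2$, because $y+f(y)\ge4\sqrt2-5$ for $y\ge0$.

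If $\rho\ge0$ and $\mathbb E\rho=1$, then
$$\mathbb Ef(y\rho)-f(y)=4\,\mathbb E\frac{y^2(\rho-1)^2}{(1+y)^2(1+y\rho)}\le4\,\mathbb E(\rho-1)^2.$$
A token changes only one $F_d$, and raises its conditional mean by at most $4B_S/K\le(8B_S/K)F_d$. At time $T$, therefore,
$$\mathbb E_Q\prod_dF_d\le\exp(3D/K+8TB_S/K).$$

**Conclusion.** Fix a relabeling $g$, and let $H$ count the documents with $g(\hat\tau_d)=\tau_d$. Average over $\tau$, and use $f\ge0$ and $y\le3+f(y)$:
$$\mathbb E_{P'}2^H=\mathbb E_Q\prod_d\frac{\sum_k\Lambda_{dk}+\Lambda_{d,g(\hat\tau_d)}}K\le\mathbb E_Q\prod_dF_d.$$
Sum over the $K^K$ relabelings. The Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^Y$ then gives
$$D\ln2\cdot\mathbb E_P\,\mathrm{acc}\le\mathrm{KL}(P\|P')+K\ln K+3D/K+8TB_S/K.$$
The left side does not depend on $S$. Average over $S$, and use (4), (5) and $x+L/(xV)\le1/K+2\sqrt{L/V}$. ∎

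### B.3 Part (b)

If $A$ is known, discard for each document every topic that misses one of its observed words. By (3), some wrong topic survives for a given document with probability at most $K(1-\frac1{3D})^T$.

If $A$ is unknown, choose any $(A',\hat\tau)$, with zero column sums in $A'$, that gives every observed token positive probability. There are at most $2^{VK}K^D$ candidates. One whose support misses $\pi$-mass more than $1/1200$ survives with probability at most $e^{-T/1200}$. For large $C$, with probability at least $0.995$ no such candidate survives.

Call a document *good* if its learned topic misses less than one sixth of its true topic. By Markov's inequality, at least $0.995D$ documents are good.

Suppose two good documents had the same learned topic and different true topics. By (3), that learned topic would have more than $(\frac56+\frac56-\frac23)\frac V2=\frac V2$ words, which is impossible. So one relabeling is correct on all good documents. ∎

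### B.4 Part (c)

**Selecting a neuron.** Suppose the active word gives weight $\Omega$ to one set of topic neurons, the active document gives weight $\Omega$ to another, and their other weights are zero. If the sets share exactly one neuron, it fires except with probability at most $Le^{-\Omega}$. We take $\Omega$ so large that the chance of any failure in $T$ steps is negligible.

**The rule.** Each document keeps a set of candidate topics, initially $[K]$. At each step, the seed supplies $\lfloor\sqrt K\rfloor$ lists, each of $b=\lfloor\frac12\log_2K\rfloor$ independent uniform topics. Neurons are indexed by a list and a pattern in $\{\pm1\}^b$, so $K$ neurons suffice.

The document selects the neurons of the first list that has the most distinct candidates. The word selects, for every list, the pattern of $A_w$ on that list. The spike reveals this pattern for the chosen list, and the document discards the candidates marked $-1$.

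**Its speed.** Suppose $N\ge2$ candidates remain. By symmetry, the expected number of wrong candidates on the chosen list is at least half the expected number of candidates on it. By (3), each wrong one is discarded with probability at least $1/3$.

If $N\ge K^{3/4}$, put $j=\lfloor\ln K/(2\ln(2K/N))\rfloor$, so that $1\le j\le b$. A list starts with $j$ distinct candidates with probability at least $(N/2K)^j\ge K^{-1/2}$. Hence some list does so with probability at least $1/2$.

If $N<K^{3/4}$, some list starts with a candidate with probability $\Omega(\min(1,N/\sqrt K))$.

So, for an absolute $c>0$, the expected decrease of $N$ is at least the nondecreasing function
$$h(N)=\begin{cases}c\min(1,N/\sqrt K),&N<K^{3/4},\\ c\ln K/\ln(2K/N),&N\ge K^{3/4}.\end{cases}$$
The sum $\sum_{i=2}^N1/h(i)$ therefore falls by at least 1 in expectation per token of the document. The expected number of its tokens until $N=1$ is at most $\sum_{i=2}^K1/h(i)=O(K/\ln K)$.

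Each document receives $\mathrm{Bin}(T,1/D)$ tokens. A Chernoff bound and Markov's inequality finish the proof. ∎

## C Proof of Theorem 3.3

### C.1 What one layer can know

For a pair $a=(a^+,a^-)$ of distributions on $[L]$, write $a^\pm_z=\bar a_z(1\pm u_z)$ and
$$I(a)=\tfrac12\sum_\pm\mathrm{KL}(a^\pm\|\bar a)=\sum_z\bar a_z\psi(u_z).$$
A *word test* at time $t$ is a channel $g(\cdot|w)$ into $[L]$ that is a function of the word history at time $t$. Put $I(\sigma,g)=I(a)$, where $a^\pm$ averages $g(\cdot|w)$ over the words with label $\pm$.

We identify a vector $h\in[-1,1]^n$ with the binary channel $(1\pm h_w)/2$. Pinsker's inequality gives
$$|\langle\sigma,h\rangle|/n\le\sqrt{2I(\sigma,h)}.\tag{6}$$
Define
$$\kappa_t=\frac1n\sum_w\mathrm{KL}\Big(\frac1n\sum_d(1+\varepsilon\sigma_w\tau_d)q_t(\cdot|w,d)\ \Big\|\ \frac1n\sum_dq_t(\cdot|w,d)\Big).$$
Document tests and $\kappa'_t$ are defined by exchanging the layers.

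Put $\Delta=\lceil\ln^2n\rceil$. Since $T=O(n\ln n)$, with probability $1-o(1)$ no input neuron is active more than $\Delta$ times. Call a record with at most $\Delta$ times *short*. There are $e^{O(\ln^3n)}$ short records.

**Lemma C.1.** For each $t\le T$, fix a finite family $\mathcal G_t$ of word tests. With probability $1-o(1)$, for all $t\le T$ and $g\in\mathcal G_t$,
$$nI(\sigma,g)\le(1+o(1))\Big(\sum_{j\le t}\kappa_j+\ln|\mathcal G_t|\Big)+O(L\ln^4n).$$
The same holds for document tests, with $\tau$ and $\kappa'_j$.

**Proof.** Condition on $\tau$, and pair documents of opposite label. Sample pairs into $S$ with probability $x=(\ln n)^{-3}$. The view at step $j$ consists of $w_j$, $z_j$, and also $d_j$ if $d_j\in S$.

Given $w_j$, put $W_d=1+\varepsilon\sigma_{w_j}\tau_d$, and use the channel $d\mapsto q_j(\cdot|w_j,d)$. Given the labels and the full past, the true law of the remaining observation is $P_W$.

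Let $Q$ be the process in which $\sigma$ has independent uniform signs, each $w_j$ is uniform, and that observation has law $R_{W,\mathbf1}$. Let $\ell^S_t$ be the sum of $\ln(P_W/R_{W,\mathbf1})$ over the first $t$ true observations.

For any function $\Phi\ge0$ of $\sigma$ and the view up to time $t$, conditioning backwards in time gives
$$\mathbb E\big[e^{-\ell^S_t}\Phi\big]\le(n+1)\,\mathbb E_Q\Phi.\tag{7}$$
The factor $n+1\ge2^n/\binom n{n/2}$ accounts for the change of prior.

*Step 1: the likelihood ratio.* Put $\bar\ell_t=\mathbb E_S\ell_t^S$, $\lambda=(\ln n)^{-2}$ and $\beta=(1+\lambda)(2n)^\lambda=1+o(1)$.

The ratio $y=P_W/R_{W,\mathbf1}$ is at most $(4L+n)/4\le2n$. On $[0,2n]$, a comparison of second derivatives shows that
$$y^{1+\lambda}\le1+(1+\lambda)(y-1)+\lambda\beta\,(y\ln y-y+1).$$
Sum this against $R_{W,\mathbf1}$ and average over $w_j$ and $S$. Jensen's inequality and Lemma 3.1 give
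$$\mathbb E\big[e^{\lambda(\bar\ell_j-\bar\ell_{j-1})}\mid\text{labels, past}\big]\le1+\lambda\beta\big(\kappa_j+5L/(xn)\big).$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-1/n$,
$$\bar\ell_t\le\beta\sum_{j\le t}\kappa_j+O(L\ln^4n)\qquad\text{for all }t\le T.\tag{8}$$

*Step 2: untouched words.* Fix $t$ and $g$. Call a word *untouched* if none of its tokens up to time $t$ has its document in $S$. Under $Q$, given the view, the labels of untouched words are independent and uniform.

Let $v\in(-1,1)^L$ have entries that are multiples of $1/n$, and let $N_w$ count the tokens of $w$ up to time $t$. Define
$$\Lambda_w=\sum_zg(z|w)\ln(1+\sigma_wv_z),\qquad c_w=(1-x)^{\max(\Delta-N_w,\,0)},\qquad Y^S=\sum_{w\text{ untouched}}c_w\Lambda_w.$$
For a uniform sign $\sigma_w$, concavity gives $\mathbb Ee^{c_w\Lambda_w}\le(\mathbb Ee^{\Lambda_w})^{c_w}\le1$. Hence $\mathbb E_Qe^{Y^S}\le1$.

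By (7) and Jensen's inequality over $S$, we have $\mathbb E\exp(\mathbb E_SY^S-\bar\ell_t)\le n+1$. There are at most $(2n)^L$ vectors $v$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\mathbb E_SY^S\le\bar\ell_t+\ln|\mathcal G_t|+O(L\ln n)\qquad\text{for all }t,g,v.\tag{9}$$

*Step 3: all words.* Suppose $N_w\le\Delta$ and the tokens of $w$ fall in distinct document pairs. Then
$$c_w\Pr\nolimits_S(w\text{ untouched})=(1-x)^\Delta=1-o(1).$$
The expected number of words with two tokens in one pair is at most $T^2/n^2$. So, with probability $1-o(1)$, there are at most $\ln^3n$ such words. Since $|\Lambda_w|\le\ln n$,
$$\mathbb E_SY^S\ge(1-x)^\Delta\sum_w\Lambda_w-\ln^4n.$$

Finally, take $\bar a$ and $u$ from the definition of $I(\sigma,g)$, and choose $v$ with $|v_z-u_z|\le1/n$. Bounding the binary KL divergence by $\chi^2$ gives
$$\sum_w\Lambda_w\ge nI(\sigma,g)-n\max_z\frac{(u_z-v_z)^2}{1-v_z^2}\ge nI(\sigma,g)-1.$$
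Combine this with (8) and (9). ∎

### C.2 Part (a)

Put $m=\lfloor n/\ln^4n\rfloor$ and
$$J_t=\frac{L\ln^5n}n\Big(1+\frac{(1+\delta)\varepsilon^2}n\Big)^t.$$
Then $L/m=o(J_0)$ and $J_T\le(n/L)^{-\delta^2}\ln^5n=o(1)$.

For $s=\pm1$, define the convex function
$$F_s(a)=\mathrm{KL}\big(\bar a+\varepsilon s(a^+-a^-)/2\ \big\|\ \bar a\big),$$
and write it as $F_s=F^{\rm ev}+sF^{\rm od}$. Since $F_s\ge0$, and by the series for $\psi$,
$$|F^{\rm od}(a)|\le F^{\rm ev}(a)=\sum_z\bar a_z\psi(\varepsilon u_z)\le\varepsilon^2I(a).\tag{10}$$

**The families.** At each time $t<T$ we use two families of word tests, and their mirror images for documents.

- The *small family* contains, for each short document record, the channel $w\mapsto q_{t+1}(\cdot|w,d)$ evaluated with that record.
- The *large family* is indexed by two lists of $m$ short document records. Let $\hat a^\pm(w)$ average $q_{t+1}(\cdot|w,d)$ over the two lists. The test $h_w$ is $F^{\rm od}(\hat a(w))/(4J_t)$, clipped to $[-1,1]$.

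Their logarithmic sizes are $O(\ln^3n)$ and $O(n/\ln n)$. We work on the event that all records are short and Lemma C.1 holds for all these families.

**Induction.** We claim that $\kappa_j,\kappa'_j\le(1+\delta/2)\varepsilon^2J_{j-1}$ for all $j\le T$. Suppose this holds for $j\le t$. Note that
$$(1+\delta)\varepsilon^2\sum_{j<t}J_j=n(J_t-J_0).$$
For large $n$, Lemma C.1 therefore gives $I\le J_t$ on the small families. On the large families it gives $I=o(1)$, and hence correlation $o(1)$ by (6).

Let $a^\pm(w)$ average $q_{t+1}(\cdot|w,d)$ over all documents with label $\pm$. The small document family gives $I(a(w))\le J_t$ for every $w$. Also $\kappa_{t+1}=\frac1n\sum_wF_{\sigma_w}(a(w))$.

Hold the history fixed. Form $\hat a^\pm(w)$ from $m$ independent uniform documents of each label, using the same documents for all $w$. Write $\hat{\mathbb E}$ for the average over this choice. Then $\hat{\mathbb E}\hat a=a$ and $\mathrm{Var}(\hat a^\pm_z)\le a^\pm_z/m$.

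We use $I(\hat a)\le\frac12\sum_\pm\mathrm{KL}(\hat a^\pm\|\bar a)$ and $\mathrm{KL}\le\chi^2$ twice. First,
$$\hat{\mathbb E}I(\hat a)\le I(a)+\tfrac12\sum_\pm\hat{\mathbb E}\,\mathrm{KL}(\hat a^\pm\|a^\pm)\le J_t+L/m.$$
Second,
$$I(\hat a)\le2\sum_z\bar a_zu_z^2+\sum_{\pm,z}\frac{(\hat a_z^\pm-a_z^\pm)^2}{\bar a_z}.$$
Since $\psi(u)\ge u^2/2$, the second bound gives $\hat{\mathbb E}(I(\hat a)-4J_t)_+\le2L/m$.

By convexity of $F_s$ and (10),
$$\begin{aligned}\kappa_{t+1}&\le\hat{\mathbb E}\,\frac1n\sum_w\Big[\varepsilon^2I(\hat a(w))+4J_t\sigma_wh_w+\big(I(\hat a(w))-4J_t\big)_+\Big]\\&\le\varepsilon^2J_t+o(J_t)+3L/m.\end{aligned}$$
The error terms are uniform in $t$, so this is at most $(1+\delta/2)\varepsilon^2J_t$ for large $n$. The same argument bounds $\kappa'_{t+1}$, which proves the claim.

**The output.** By the claim, Lemma C.1 and (6), any fixed family of $e^{O(\ln^3n)}$ tests at time $T$ has correlations at most $\sqrt{2J_T}$, with probability $1-o(1)$. This proves the statement about label estimates.

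For the perplexity, put $y_w=n\hat p(w|d)$ and $B=J_T^{-1/4}$. The vectors $\min(\sqrt{y_w},B)/B$, indexed by the record of $d$, form such a family. We have
$$\ln y\le2(\sqrt y-1),\qquad \frac1n\sum_w\sqrt{y_w}\le1,\qquad \sqrt y-\min(\sqrt y,B)\le y/B.$$
Since $\sum_w\sigma_w=0$, it follows that, for every $d$,
$$\sum_w\frac{1+\varepsilon\sigma_w\tau_d}n\ln y_w\le\frac2n\Big|\sum_w\sigma_w\sqrt{y_w}\Big|\le2B\sqrt{2J_T}+\frac2B=o(1).$$
Averaging over $d$ finishes the proof. ∎

### C.3 Part (b)

Let $\hat\pi$ be the empirical token distribution. By Hoeffding's inequality, with probability at least $1-2\cdot4^ne^{-5n/2}$, all sign vectors $a,b$ satisfy $|a^\top(\hat\pi-\pi)b|\le\sqrt{5n/T}$.

Also $\pi-n^{-2}\mathbf1\mathbf1^\top=\varepsilon\sigma\tau^\top/n^2$. So a maximizer of $a^\top(\hat\pi-n^{-2}\mathbf1\mathbf1^\top)b$ satisfies
$$\langle a,\sigma\rangle\langle b,\tau\rangle/n^2\ge1-2\sqrt{5n/T}/\varepsilon.$$
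This is at least $0.98$ when $T$ is a large constant times $n/\varepsilon^2$. ∎

### C.4 Part (c)

**The rule.** We use an Oja-type power iteration. Words hold values $X_w$, initially alternating $\pm1$. Documents hold values $Y_d$, initially zero.

On token $(w,d)$, round $X_w$ and $Y_d$ randomly and without bias to adjacent points $\tilde X,\tilde Y$ of the grid
$$\{0\}\cup\{\pm n^{-2}(1+1/\ln n)^j:j\ge0\}.$$
Topic neurons are indexed by pairs of grid points, and the spike $(\tilde X,\tilde Y)$ is selected as in B.4. Then update
$$X\leftarrow X+\eta_t\tilde Y\,(e_w-\mathbf1/n),\qquad Y\leftarrow Y+\eta_t\tilde X\,(e_d-\mathbf1/n).$$
Each coordinate uses only its own activity and the spike. The output is the sign of each coordinate.

Put $\eta_*=(\ln n)^{-1/3}$. The schedule has three phases:

1. $\eta_t=\eta_*$ for $\lceil n\sqrt{\ln n}\rceil$ steps;
2. $\eta_t=\varepsilon$ for $\lceil(1+\delta/2)n\ln n/\varepsilon^2\rceil$ steps;
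3. $\eta_t=\eta_*$ for $\lceil n\sqrt{\ln n}\rceil$ steps.

We first analyze the rule with the infinite grid.

**Moment recursions.** Condition on the labels. Put $\xi=(X,Y)$ and $\chi=(\sigma,\tau)$. The mean update is $\eta_tH\xi$, where $H$ is symmetric, with off-diagonal block $\varepsilon\sigma\tau^\top/n^2$ and zero diagonal blocks. We have $H\chi=(\varepsilon/n)\chi$, and the eigenvalues of $H$ on $\chi^\perp$ are $0$ and $-\varepsilon/n$.

The update has conditional mean squared length at most
$$\eta_t^2\,\mathbb E(\tilde X^2+\tilde Y^2)\le\eta_t^2\big((1+\ln^{-2}n)|\xi|^2/n+2n^{-4}\big).$$
Its inner product with $\chi$ is $\eta_t(\sigma_w\tilde Y+\tau_d\tilde X)$, whose second moment is at most twice this bound.

Let $G_t=\prod_{j<t}(1+\eta_j\varepsilon/n)$. Then $\mu_t=\langle\chi,\xi_t\rangle/G_t$ is a martingale. Let $\xi^\perp$ be the projection of $\xi$ on $\chi^\perp$, and put
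$$r_t=\mathbb E|\xi_t^\perp|^2/G_t^2,\qquad v_t=1+\mathbb E\mu_t^2.$$
Use $\eta_t\le\varepsilon$ and $\mathbb E|\xi_t|^2\le G_t^2(r_t+v_t/(2n))$. For large $n$ we obtain
$$r_{t+1}\le\Big(1-(1-o(1))\frac{\eta_t\varepsilon}n\Big)r_t+\frac{\eta_t^2v_t}{n^2},\qquad v_{t+1}\le v_t+\frac{4\eta_t^2r_t}n+\frac{2\eta_t^2v_t}{n^2}.\tag{11}$$

**Solving them.** The hypergeometric central limit theorem shows that $\mu_0/\sqrt n$ is asymptotically standard normal. So we may assume $\eta_*^{1/4}\le\mu_0^2/n\le\eta_*^{-1/4}$. Also $r_0\le n$.

Put $\Gamma_t=\sum_{j<t}\eta_j/n$. As long as $v$ has stayed below $2n\eta_*^{-1/4}$, the first recursion gives
$$r_t\le ne^{-(1-o(1))\varepsilon\Gamma_t}+O(\eta_*^{-1/4}).\tag{12}$$
Insert this in the second recursion. The exponential term contributes $O(\eta_*n)$ in phase 1, and $O(ne^{-\varepsilon(\ln n)^{1/6}/2})$ afterwards. The other terms contribute $O(\eta_*^{-1/4}\ln n)$.

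Hence $v_t-v_0=O(\eta_*n)$, and the assumed bound on $v$ holds throughout by induction. Since $\mathbb E(\mu_T-\mu_0)^2=v_T-v_0$, we have $\mu_T^2\ge\eta_*^{1/4}n/4$ with probability $1-o(1)$.

By (12), $r_t=O(\eta_*^{-1/4})$ at the end of phase 2. By (11), phase 3 reduces this to $r_T=O(\eta_*^{3/4})$.

A coordinate whose sign differs from that of $\mu_T\chi$ contributes at least $(G_T\mu_T/2n)^2$ to $|\xi_T^\perp|^2$. The fraction of such coordinates is thus at most $2n|\xi_T^\perp|^2/(G_T\mu_T)^2$. This is $O(\eta_*^{1/2})$ in probability.

**The number of neurons.** Since $G_T\le n^2$, we have $\mathbb E|\xi_t|^2=O(n^5)$. By a union bound over $t$, with probability $1-o(1)$ no value ever exceeds $n^4$ in magnitude. So $O(\ln^2n)$ grid points, and $O(\ln^4n)$ topic neurons, suffice. ∎
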